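# The exact range of linearity of set-valued differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samborski showed that the closure of the classical gradient in a space of almost everywhere continuous set-valued maps is a linear operator with Clarke's values. We prove this in a space which is strictly larger when $n\ge2$, and which is the largest possible among spaces defined by restricting the set of discontinuities. The new domain consists of the Lipschitz functions that are strictly differentiable almost everywhere on a generic $C^1$ curve. These are exactly the functions whose addition preserves the minimality of Clarke's gradient. They form a ring and a lattice, and their gradients can be multivalued almost everywhere. We solve the same problem for maps from $\mathbb R^n$ to $\mathbb R^m$. The optimal class of exceptional sets decreases strictly with $m$ until $m=n$, where it becomes Samborski's.

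**Key words:** Clarke's gradient, extension of differentiation, minimal cusco, essentially smooth function, removable set.

**AMS Subject Classification:** 49J52, 26B05, 46E05, 54C60.

## 0. Introduction.

Clarke's gradient $\partial_Cf$ [5] obeys the sum rule only as an inclusion. Samborski [9] restored the equality by treating $x\mapsto\partial_Cf(x)$ as one element of a vector space of set-valued maps. He introduced two complete metric spaces $C_{ae}\subset C_{cm}$, built from bounded maps that are continuous almost everywhere, respectively on a comeager set. In each of them the classical gradient has a closure $\boldsymbol\partial$ whose values are Clarke's. His main result [9, Theorem 4.1] is that, in the smaller space, the domain $\Delta$ of $\boldsymbol\partial$ is a vector space and a ring, and
$$\boldsymbol\partial(\lambda f+g)=\lambda\boldsymbol\partial f+\boldsymbol\partial g,\qquad \boldsymbol\partial(fg)=f\,\boldsymbol\partial g+g\,\boldsymbol\partial f.\tag{0.1}$$
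In the larger space the domain $\Delta_{cm}$ is not a vector space. We find the exact place between the two spaces at which linearity is lost.

Consider first real functions. Let $C_{(1)}$ consist of the elements of $C_{cm}$ that are single-valued at almost every point of a generic $C^1$ curve. This is again a vector space with a complete metric. The closure of the gradient in it has Clarke's values and satisfies (0.1). Its domain $\Delta_1$ is a ring and a lattice, and strictly contains $\Delta$ when $n\ge2$. Our main result, Theorem 4.1, includes a converse:
$$f\in\Delta_1\iff f+g\in\Delta_{cm}\ \text{ for every } g\in\Delta_{cm}.\tag{0.2}$$
It also shows that no weaker restriction on the set of discontinuities gives a linear operator.

For example, let $K$ be a compact plane set of positive area which misses every line with a rational equation. Every Lipschitz function that is $C^1$ outside $K$ belongs to $\Delta_1$, whatever it does on $K$. If instead $K=C\times[0,1]$, where $C$ is a Cantor set of positive length, then two functions of $\Delta_{cm}$, both smooth outside $K$, can have their sum outside $\Delta_{cm}$.

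For maps into $\mathbb R^m$ and Clarke's Jacobian the optimal domain is $(\Delta_m)^m$, where (Theorem 4.2)
$$\Delta_1\supsetneq\Delta_2\supsetneq\dots\supsetneq\Delta_n=\Delta_{n+1}=\dots=\Delta .$$
Thus Lebesgue measure gives the optimal condition precisely when $m\ge n$.

The closest earlier work is that of Borwein and Moors [3, 4] on *essentially smooth* functions, those strictly differentiable almost everywhere. They proved that these form an algebra and a lattice and have minimal Clarke gradients, and that minimality alone is not stable under these operations. We shall see that, up to boundedness conditions, $\Delta$ is their class and $\Delta_{cm}$ is the class of functions with minimal Clarke gradient. So the restriction of our calculus rules to $\Delta$ belongs to their theory. Zajíček [13] enlarged their class by asking only for essential smoothness on a generic line of each direction. We show that for $n\ge2$ the space $\Delta_1$ strictly contains this class too. To our knowledge the characterization (0.2), the optimal spaces and their dependence on $m$ are new.

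Two limits should be noted. Our domain is the common part of all maximal linear subspaces of $\Delta_{cm}$; there is no greatest such subspace. For $1<m<n$ we describe the exceptional sets by a removability property, and not geometrically.

## 1. Preliminaries and Notations.

Throughout, $X\subset\mathbb R^n$ is a nonempty bounded open set, and closed subsets of $X$ are relatively closed. A property is *generic* if it holds on a comeager set. We write $E$ for a Euclidean space and $\mathbb M$ for $\mathbb R^{m\times n}$ with $\langle\xi,A\rangle=\operatorname{tr}(\xi^TA)$. Norms and Lebesgue measure are denoted by $|\cdot|$.

A *cusco* is here a bounded upper semicontinuous map $F$ from $X$ to the nonempty compact convex subsets of $E$. Put $F_\xi(x)=\langle\xi,F(x)\rangle=[F^-_\xi(x),F^+_\xi(x)]$. The function $F_\xi^+$ is upper semicontinuous and $F^-_\xi$ is lower semicontinuous. For $\delta>0$ the sets
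$$\Sigma_\delta(F)=\{\operatorname{diam}F\ge\delta\},\qquad \Sigma_{\delta,\xi}(F)=\{F_\xi^+-F_\xi^-\ge\delta\}$$
are closed. Let $\Sigma(F)=\bigcup_\delta\Sigma_\delta(F)$.

Let $W=W(X,\mathbb R^m)$ be the space of bounded locally Lipschitz maps with bounded derivative $Df$, and let $C^{1,0}=W\cap C^1$. Clarke's Jacobian of $f\in W$ is the cusco $F=\partial_Cf$ determined by
$$F_\xi^+(x)=\lim_{t\to0}\ \operatorname*{ess\,sup}_{B(x,t)}\langle\xi,Df\rangle\tag{1.1}$$
(see [5, §2.6], and [12] for the independence of null sets). We have $Df\in\partial_Cf$ a.e. and $\partial_C(f+g)(x)\subset\partial_Cf(x)+\partial_Cg(x)$. The set $S(f)=\Sigma(\partial_Cf)$ consists of the points where $f$ is not strictly differentiable. Inequalities $\langle\xi,Du\rangle\le a$ a.e. can be read in the sense of distributions, so they pass to locally uniform limits that are locally Lipschitz.

An operator between metric spaces is *preclosed* if the closure of its graph is a graph. The corresponding operator is its *closure*.

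A *gauge* on an open set $\Omega\subset X$ is a 1-Lipschitz function $\rho$ with $0<\rho\le\min(1,\frac12\operatorname{dist}(\cdot,\partial\Omega))$. Every function that is locally bounded below by positive constants majorizes a gauge. For a single-valued $G$ we write $G\prec_\rho F$ if
$$\operatorname{dist}\big(G(x),\operatorname{co}F(B(x,\rho(x)))\big)\le\rho(x)\quad\text{for all }x\in\Omega .$$

**LEMMA 1.1.** *For $g\in W$ and a gauge $\rho$ on $\Omega$ there is $\hat g\in C^\infty(\Omega,\mathbb R^m)$ with $|\hat g-g|\le\rho$ and $D\hat g\prec_\rho\partial_Cg$.*

*Proof.* Take a smooth locally finite partition of unity $(\theta_i)_{i\ge1}$ with compact supports in $\Omega$. Let $g_i$ be a mollification of $g$ whose radius is less than $\rho$ on $\operatorname{supp}\theta_i$, and such that $|g_i-g|(1+|\nabla\theta_i|)\le2^{-i}\rho$ there. Put $\hat g=\sum\theta_ig_i$. The claim follows from $D\hat g=\sum\theta_iDg_i+\sum(g_i-g)\otimes\nabla\theta_i$. $\square$

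## 2. Spaces $C_{cm}$, $C_{ae}$ and $C_{(m)}$.

We recall the definitions of [9]. The space $C_{cm}(X,E)$ consists of the bounded maps $\varphi$ whose set $C_\varphi$ of continuity points is comeager, modulo equality on a comeager set. Algebraic and lattice operations are performed on representatives. A class is identified with the cusco
$$F(x)=\bigcap_{t>0}\overline{\operatorname{co}}\,\varphi(B(x,t)\cap C_\varphi).$$
These are the minimal cuscos of [3]. We use the following standard criterion.

**PROPOSITION 2.1.** *A cusco $F$ belongs to $C_{cm}$ if and only if*
$$\sup_UF^-_\xi=\sup_UF_\xi^+\quad\text{for every }\xi\text{ and every nonempty open }U\subset X.\tag{M}$$
*In that case $\Sigma(F)$ is meager, and every cusco $G\subset F$ equals $F$.*

By lower semicontinuity, the left-hand supremum in (M) may be taken over any dense subset of $U$.

*Proof.* If $F$ is the class of $\varphi$, both sides of (M) equal $\sup_{U\cap C_\varphi}\langle\xi,\varphi\rangle$. Now assume (M). The sets $\Sigma_{\delta,\xi}(F)$ have no interior, so $\Sigma(F)$ is meager. If $G\subset F$, then $\sup_UF^+_\xi=\sup_UF^-_\xi\le\sup_UG^+_\xi$, and shrinking $U$ gives $G=F$. Finally, any selection of $F$ is continuous outside $\Sigma(F)$. Its class is a cusco contained in $F$, hence equal to $F$. $\square$

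The space $C_{ae}$ of classes of almost everywhere continuous maps is thus $\{F\in C_{cm}:|\Sigma(F)|=0\}$.

For $u=[u^-,u^+]\in C_{cm}(X,\mathbb R)$ and an integer $k\ge1$, put
$$u_k^+(x)=\sup_{y\in X}\big(u^+(y)-k|x-y|\big),\qquad u_k^-=-(-u)^+_k .$$
These are the least $k$-Lipschitz majorant and the greatest $k$-Lipschitz minorant of $u$. On $X$ they converge monotonically to $u^+$ and $u^-$. Let $h$ be the Hausdorff distance between graphs over $\operatorname{cl}X$. The metrics of $C_{cm}$ and $C_{ae}$ are
$$s(u,v)=\sup_{k,\pm}h(u_k^\pm,v_k^\pm),\qquad r(u,v)=\sup_{k,\pm}\big(h(u_k^\pm,v_k^\pm)+\|u_k^\pm-v_k^\pm\|_{L^1}\big).$$
For $E$-valued maps, $s(F,G)=\sup_{|\xi|=1}s(F_\xi,G_\xi)$, and likewise for $r$. The metric $s$ is dominated by the uniform distance between representatives, and
$$\|u_k^\pm-v_k^\pm\|_\infty\le(1+k)\,s(u,v).\tag{2.1}$$
Hence, if $s(F_j,F)\to0$, the $F_j$ are uniformly bounded, and for fixed $\xi$ and $k$
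$$(F_j)^+_\xi\le (F_\xi)^+_k+o(1)\quad\text{uniformly on }X.\tag{2.2}$$
In particular $F_j(x)\to F(x)$ for $x\notin\Sigma(F)$.

**DEFINITION 2.1.** Let $0\ne\xi\in\mathbb M$. A closed set $K\subset X$ is *$\xi$-removable* if, for every open $U\subset X$ and every locally Lipschitz $u:U\to\mathbb R^m$,
$$\langle\xi,Du\rangle\le0\ \text{ a.e. in }U\setminus K\quad\Longrightarrow\quad\langle\xi,Du\rangle\le0\ \text{ a.e. in }U .$$
It is *$m$-removable* if this holds for all such $\xi$.

The property is local, so one may assume that $Du$ is bounded. An $(m+1)$-removable set is $m$-removable, and a 1-removable set is nowhere dense.

**PROPOSITION 2.2.**

i) *A closed set covered by a null set and finitely many $m$-removable sets is $m$-removable.*

ii) *Let $|\xi|=|\zeta|=1$ and let $K$ be $\zeta$-removable. If $|Du|\le L$ in $U$ and $\langle\xi,Du\rangle\le c$ a.e. in $U\setminus K$, then $\langle\xi,Du\rangle\le c+2L|\xi-\zeta|$ a.e. in $U$.*

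iii) *Let $F$ be a cusco with values in $\mathbb M$. Suppose that, for a dense set of unit matrices $\zeta$, all the sets $\Sigma_{\delta,\zeta}(F)$ are $\zeta$-removable. Then all the sets $\Sigma_\delta(F)$ are $m$-removable.*

*Proof.* i) Remove the sets one at a time.

ii) Apply the definition to $u(x)-(c+L|\xi-\zeta|)\zeta x$.

iii) Let $|\xi|=1$, $|Du|\le L$ and $\langle\xi,Du\rangle\le0$ a.e. in $U\setminus\Sigma_\delta(F)$. From the dense set choose a basis $\zeta_1,\dots,\zeta_{mn}$ of $\mathbb M$ with $|\zeta_i-\xi|\le\varepsilon$. For some $\delta'>0$ the sets $\Sigma_{\delta',\zeta_i}(F)$ cover $\Sigma_\delta(F)$. Removing them one at a time by ii) gives $\langle\xi,Du\rangle\le2mnL\varepsilon$ a.e. in $U$. Let $\varepsilon\to0$. $\square$

**DEFINITION 2.2.** $C_{(m)}(X,E)$ is the set of $F\in C_{cm}(X,E)$ such that $\Sigma_\delta(F)$ is $m$-removable for every $\delta>0$.

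Let $\Gamma=C^1([0,1],X)$, with the $C^1$ norm.

**THEOREM 2.1.**

i) *$C_{(m)}(X,E)$ is a vector space, and $C_{(m)}(X,\mathbb R)$ is a ring and a lattice. There is a complete metric $s_m$ on $C_{(m)}(X,E)$ with the same convergent sequences as $s$. The bounded continuous maps are dense.*

ii) *An element $F$ of $C_{cm}$ belongs to $C_{(1)}$ if and only if $|\gamma^{-1}(\Sigma(F))|=0$ for a generic $\gamma\in\Gamma$.*

iii) *If $m\ge n$, then $C_{(m)}=C_{ae}$, and $s_m$ and $r$ have the same convergent sequences.*

The condition in ii) says that $\Sigma(F)$ is $\Gamma_1$-null in the sense of [8].

*Proof.* i) At each point, the diameter of the value of a sum, product or maximum is at most a constant times the sum of the diameters of the two terms. So the algebraic assertions follow from Proposition 2.2 i).

Put $\omega_F=\sum_i(F_{e_i}^+-F_{e_i}^-)$, where $(e_i)$ is an orthonormal basis of $E$. This function is comparable to $\operatorname{diam}F$. For a rational ball $B\subset X$ and an integer $q\ge1$, let $\mathcal N_{B,q}$ be the set of $F\in C_{cm}$ for which there are a unit $\xi\in\mathbb M$ and a Lipschitz $u:B\to\mathbb R^m$ with
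$$|Du|\le1,\qquad\langle\xi,Du\rangle\le\omega_F\ \text{ a.e.},\qquad\int_B\langle\xi,Du\rangle\ge1/q .$$
This set is closed. Indeed, if $F_j\to F$ with witnesses $\xi_j,u_j$, pass to a subsequence along which $\xi_j$ converges and $Du_j$ converges weakly\*. Then apply (2.2) and let $k\to\infty$.

If $F\in C_{(m)}$, removing $\Sigma_\delta(F)$ and letting $\delta\to0$ shows that $F$ lies in no $\mathcal N_{B,q}$. If some $\Sigma_\delta(F)$ is not $m$-removable, a small multiple of a map violating Definition 2.1 puts $F$ in some $\mathcal N_{B,q}$. So $C_{(m)}$ is a $G_\delta$ subset of $C_{cm}$, which is complete (Theorem A.1). Alexandrov's theorem on $G_\delta$ subspaces gives $s_m$. Density is also contained in Theorem A.1.

ii) For closed $K$ put $\tau_K(\gamma)=|\gamma^{-1}(K)|$. By Fatou's lemma, $\tau_K$ is upper semicontinuous for uniform convergence of continuous curves in $X$. It suffices to show that $K$ is 1-removable if and only if $\tau_K$ vanishes generically.

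Suppose $\tau_K$ vanishes on a dense set. Let $u$ be $L$-Lipschitz on a ball $U$, with $\langle\xi,Du\rangle\le0$ a.e. outside $K$. Then $u$ is locally nonincreasing in the direction $\xi$ in $U\setminus K$. Take a segment $t\mapsto x+tv$ in $U$, where $v$ is a positive multiple of $\xi$, and approximate it in $\Gamma$ by curves $\gamma$ with $\tau_K(\gamma)=0$. For these curves $(u\circ\gamma)'\le L|\gamma'-v|$ a.e. In the limit $u(x+v)\le u(x)$. Thus $K$ is 1-removable.

For the converse we use a variant of the width functions of [1]. Let $K$ be 1-removable and let $[x_0,x_0+\ell v]\subset X$, with $v\neq0$. Consider finite chains made of

- jumps $z\to z'$, with cost $|z-z'|$ and duration $0$;
- moves $z\to z+tv$, with cost $|\{t'\in[0,t]:z+t'v\in K\}|$ and duration $t\ge0$.

Let $u(x)$ be the infimum of the costs of chains from $x_0$ to $x$. Then $u$ is 1-Lipschitz and $\langle v,Du\rangle\le0$ a.e. in $X\setminus K$, hence a.e. in $X$. So $u(x_0+\ell v)=0$. A chain of cost less than $\eta$ to this point has duration within $\eta/|v|$ of $\ell$. Its position at time $t$ differs from $x_0+tv$ by a step function whose supremum and variation are at most $\eta$.

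Given $\gamma_0\in\Gamma$ and a small $\varepsilon>0$, choose a polygonal curve $p$ with nonzero velocities such that $|p-\gamma_0|+|p'-\gamma_0'|\le\varepsilon$. Apply the preceding construction on each edge, restricting the step function or extending it by zero to fit that edge. For any $\eta>0$ we obtain a step function $y$ on $[0,1]$ with
$$\sup|y|+\operatorname{Var}y+|\{t:p(t)+y(t)\in K\}|\le\eta .$$
By the Hardy–Littlewood maximal inequality for the measure $|y'|$, the function $y$ is $\varepsilon$-Lipschitz outside a set of measure at most $C\eta/\varepsilon$. Extend this restriction, by continuity and linear interpolation, to an $\varepsilon$-Lipschitz $z$ with $|z|\le\eta$. For small $\eta$ we have $\tau_K(p+z)<\varepsilon$, and $p+z-\gamma_0$ and its derivative are bounded by $2\varepsilon$. A sufficiently fine mollification of this difference preserves these properties. So the open sets $\{\tau_K<1/q\}$ are dense in $\Gamma$, as required.

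iii) Null sets are removable, so $C_{ae}\subset C_{(m)}$. The reverse inclusion for $m\ge n$ follows from the next statement, with $\xi$ the $n\times n$ identity matrix. The assertion about $r$ is Theorem A.1 iii).

**STATEMENT 2.1.** *If $A\subset\mathbb R^n$ is compact and $|A|>0$, there is a Lipschitz $u:\mathbb R^n\to\mathbb R^n$ with $0\le\operatorname{div}u\le1_A$ and $\int\operatorname{div}u>0$.*

*Proof.* We repeat the duality argument of Uy [11] and Davie–Øksendal [7]. Let $T$ be the operator on $L^2$ with matrix-valued Fourier multiplier $\omega\omega^T/|\omega|^2$. The Calderón–Zygmund theorem [10] gives $|\{|T^*\Phi|>t\}|\le C\|\Phi\|_1/t$ for $\Phi\in L^1\cap L^2$. The set $\mathcal B=\{b:0\le b\le1_A,\ \int b\ge|A|/2\}$ is convex and weakly compact.

Suppose $T\mathcal B$ misses $\{G\in L^2:|G|\le2C\}$. Separation gives a nonzero $\Phi\in L^2$ with $2C\|\Phi\|_1<\int b\,T^*\Phi$ for all $b\in\mathcal B$. Take $t=2C\|\Phi\|_1/|A|$. The indicator of $A\cap\{|T^*\Phi|\le t\}$ lies in $\mathcal B$ and violates this inequality.

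So $Tb$ is bounded for some $b\in\mathcal B$. The gradient $u$ of the Newtonian potential of $b$ has $Du=Tb$ and $\operatorname{div}u=b$. This proves the statement and the theorem. $\square$

## 3. Gradient in $C_{cm}$.

For $m=1$, preclosedness and the equality $\boldsymbol\partial f=\partial_Cf$ below are in [9, Theorem 3.1]. The description of the domain is close to the graph approximation of Clarke's gradient by Czarnecki and Rifford [6]. Assertion ii) supplies the test functions for the converse in §4.

**THEOREM 3.1.**

i) *The operator $D$ with domain $C^{1,0}$ is preclosed from $C_{cm}(X,\mathbb R^m)$ to $C_{cm}(X,\mathbb M)$. Its closure is $\boldsymbol\partial f=\partial_Cf$, with domain*
$$\Delta_{cm}=\{f\in W:\partial_Cf\in C_{cm}\}.$$

ii) *Let $K\subset X$ be closed and nowhere dense, and let $|\xi|=1$. Let $c$ be bounded and continuous on $X\setminus K$, with upper semicontinuous hull $c^*$ on $X$. Let $g\in W$ satisfy $\langle\xi,Dg\rangle\le c^*$ a.e. Then for every $\varepsilon>0$ there is $\tilde g\in\Delta_{cm}$, smooth on $X\setminus K$, such that*
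$$|\tilde g-g|\le\varepsilon\ \text{ on }X,\qquad\langle\xi,D\tilde g\rangle<c+\varepsilon\ \text{ on }X\setminus K,$$
*and $\partial_C\tilde g(x)$ contains a ball of radius 1 for every $x\in K$. In particular $S(\tilde g)=K$.*

*Proof.* i) Let $f_j\to f$ and $Df_j\to F$ in $C_{cm}$. Both sequences are uniformly bounded. So a subsequence of $(f_j)$ converges locally uniformly to an element of $W$, which represents $f$ by (2.2). Again by (2.2), $\langle\xi,Df\rangle\le(F_\xi)_k^+$ a.e. for all $\xi$ and $k$. Hence $\partial_Cf\subset F$, and equality holds by Proposition 2.1.

Conversely, let $f\in W$ and $\partial_Cf\in C_{cm}$. Lemma 1.1 and Theorem A.1 ii) give $\hat f\in C^{1,0}$ with $s(\hat f,f)$ and $s(D\hat f,\partial_Cf)$ arbitrarily small.

ii) Put $\Omega=X\setminus K$, and let $L$ bound $|Dg|$ and $|c|$. The set
$$P=\{(x,A)\in\Omega\times\mathbb M:\ |A|<L+2,\ \langle\xi,A\rangle<c(x)+\varepsilon\}$$
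is open and has convex fibres. Choose a gauge $\rho\le\varepsilon/3$ on $\Omega$ such that $c\le c(x)+\varepsilon/3$ on $B(x,\rho(x))$. For the map $\hat g$ of Lemma 1.1, the graph of $D\hat g$ lies in $P$. If $K$ is empty we are done.

Otherwise let $Q=\operatorname{cl}P\cap(K\times\mathbb M)$. It contains every $(x,A)$ with
$$x\in K,\qquad|A|<L+2,\qquad\langle\xi,A\rangle\le c^*(x).\tag{3.1}$$
Choose $(x_j,A_j)\in P$, with distinct $x_j$ and $\operatorname{dist}(x_j,K)\to0$, so that every point of $Q$ is a cluster point of this sequence. The $x_j$ are the centres of disjoint balls $B_j\subset\Omega$ forming a locally finite family in $\Omega$.

For any $\eta>0$ there is $\chi\in C_c^\infty(B(0,\eta))$, equal to 1 near 0, with $0\le\chi\le1$ and $|x||\nabla\chi(x)|\le\eta$. One takes a slowly varying function of $\log|x|$. Put
$$w_j(x)=\chi(x-x_j)\,(A_j-D\hat g(x_j))(x-x_j).$$
On $B(x_j,\eta)$, the distance from $D(\hat g+w_j)$ to the segment $[D\hat g(x_j),A_j]$ tends uniformly to zero with $\eta$. The product of $\{x_j\}$ with this segment is a compact subset of $P$. So we can choose $\eta=\eta_j$ such that $\operatorname{supp}w_j\subset B_j$, $|w_j|\le\rho$, and the graph of $D(\hat g+w_j)$ lies in $P$.

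Set $\tilde g=\hat g+\sum w_j$ on $\Omega$ and $\tilde g=g$ on $K$. On $\Omega$, the difference $\tilde g-g$ has a bounded derivative and is at most $2\rho$ in norm. Its extension by zero is therefore Lipschitz, with derivative zero a.e. on $K$. Thus $\tilde g\in W$, and by (3.1) we have $(x,D\tilde g(x))\in Q$ for a.e. $x\in K$. Since $D\tilde g(x_j)=A_j$, it follows that
$$\operatorname*{ess\,sup}_U\langle\zeta,D\tilde g\rangle=\sup_{U\cap\Omega}\langle\zeta,D\tilde g\rangle$$
for every $\zeta$ and every nonempty open $U\subset X$. This is (M) for $\partial_C\tilde g$. Finally, the graph of $\partial_C\tilde g$ contains $Q$, and by (3.1) each fibre of $Q$ over $K$ contains $B(-(L+1)\xi,1)$. $\square$

**REMARK 3.1.** The set $\Delta_{cm}$ is stable neither under sums nor under maxima (compare [3]). Let $X=(0,1)$, let $K$ be closed and nowhere dense with $|K|>0$, and put $w(x)=|K\cap(0,x)|$. Let $a$ consist of tents with slopes $\pm1$ over the left halves of the gaps of $K$, and vanish elsewhere. Define $b$ likewise with the right halves. By (M), the functions $w\pm a$ and $w-b$ lie in $\Delta_{cm}$, while $w$ does not. Yet $(w+a)+(w-a)=2w$ and $\max(w-a,w-b)=w$.

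So the lattice assertion of [9, Theorem 3.1 ii)] fails for $\Delta_{cm}$. It holds for the domains of the next section.

## 4. Gradient in $C_{(m)}$.

Let $\Delta_m$ be the set of real functions $f\in W(X,\mathbb R)$ such that all the sets $\Sigma_\delta(\partial_Cf)$ are $m$-removable. By (1.1), the projections of $\partial_C(f_1,\dots,f_p)$ on its rows are the $\partial_Cf_i$. So, by Proposition 2.2 i), a map $f\in W(X,\mathbb R^p)$ belongs to $(\Delta_m)^p$ exactly when all the sets $\Sigma_\delta(\partial_Cf)$ are $m$-removable.

Call a nonempty set $\mathcal E\subset C_{cm}(X,\mathbb M)$ *solid* if $F\in\mathcal E$, $G\in C_{cm}$ and $\Sigma(G)\subset\Sigma(F)$ imply $G\in\mathcal E$. The spaces $C_{ae}$, $C_{(m)}$ and $C_{cm}$ are solid. By Theorem 3.1, the closure of $D$ with target $(\mathcal E,s)$ has the domain
$$\Delta_{\mathcal E}=\{f\in\Delta_{cm}:\partial_Cf\in\mathcal E\}.$$

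**THEOREM 4.1.**

i) *The operator $D$ with domain $C^{1,0}$ is preclosed from $C_{(m)}(X,\mathbb R^m)$ to $C_{(m)}(X,\mathbb M)$. The domain of its closure $\boldsymbol\partial$ is the vector space $(\Delta_m)^m$. The operator $\boldsymbol\partial$ is linear, and $\boldsymbol\partial f(x)=\partial_Cf(x)$ for every $x\in X$.*

ii) *$\Delta_m$ is a ring and a lattice. For $f,g\in\Delta_m$ we have $\boldsymbol\partial(fg)=f\,\boldsymbol\partial g+g\,\boldsymbol\partial f$. Moreover, $\boldsymbol\partial\min(f,g)$ generically equals $\boldsymbol\partial f$ on $\{f\le g\}$ and $\boldsymbol\partial g$ on $\{f>g\}$.*

iii) *For $f\in W(X,\mathbb R^m)$ the following are equivalent:*

- a) *$f\in(\Delta_m)^m$;*
- b) *$f+g\in\Delta_{cm}$ for every $g\in\Delta_{cm}$;*
- c) *$f+g\in\Delta_{cm}$ for every $g\in\Delta_{cm}$ with $S(g)\subset S(f)$;*
- d) *$f$ belongs to every maximal linear subspace of $\Delta_{cm}$.*

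iv) *If $\mathcal E$ is solid and $\Delta_{\mathcal E}$ is stable under addition, then $\mathcal E\subset C_{(m)}(X,\mathbb M)$.*

*Proof.* i) We begin with the implication a) $\Rightarrow$ b).

**STATEMENT 4.1.** *If $f\in(\Delta_m)^m$ and $g\in\Delta_{cm}$, then $f+g\in\Delta_{cm}$.*

*Proof.* Let $F,G,H$ be the Clarke Jacobians of $f,g,f+g$. Let $|\xi|=1$ and suppose $H^-_\xi\le c$ on an open set $U$. Then $F_\xi^-+G_\xi^-\le c$ on $U$.

Each point of $U\setminus\Sigma_\delta(F)$ has an open neighbourhood $V\subset U$ on which $b<F^-_\xi\le F_\xi^+<b+\delta$ for some constant $b$. On $V$ we get $G^-_\xi\le c-b$. By (M), $G_\xi^+\le c-b$, and so $H_\xi^+\le c+\delta$.

Removing $\Sigma_\delta(F)$ gives $\langle\xi,D(f+g)\rangle\le c+\delta$ a.e. in $U$. Since $\delta$ is arbitrary, $H^+_\xi\le c$ on $U$. Thus $H$ satisfies (M). $\square$

Taking $g=0$ shows that $(\Delta_m)^m=\Delta_{\mathcal E}$ for $\mathcal E=C_{(m)}$. As $s_m$ and $s$ have the same convergent sequences, Theorem 3.1 gives preclosedness, the domain and the values. The domain is a vector space by Proposition 2.2 i). The two sides of $\boldsymbol\partial(\lambda f+g)=\lambda\boldsymbol\partial f+\boldsymbol\partial g$ are elements of $C_{cm}$ which agree outside the meager set $S(f)\cup S(g)$. Hence they are equal.

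ii) We prove more, following the idea of [4]. A locally Lipschitz $\phi:\mathbb R^p\to\mathbb R$ is *path differentiable* [2] if, along every Lipschitz curve $\sigma$, the set $\langle\partial_C\phi(\sigma(t)),\sigma'(t)\rangle$ is a singleton for a.e. $t$. Functions of class $C^1$, convex functions and concave functions have this property [2, §3.2].

**STATEMENT 4.2.** *If $\phi$ is path differentiable and $f\in(\Delta_m)^p$, then $\phi\circ f\in\Delta_m$.*

*Proof.* Clarke's chain rule [5, Theorem 2.6.6] reads
$$\partial_C(\phi\circ f)(x)\subset\operatorname{co}\{aA:\ a\in\partial_C\phi(f(x)),\ A\in\partial_Cf(x)\}.$$
Apply path differentiability to the restrictions of $f$ to coordinate segments. By Fubini's theorem, for a.e. $x$ the vector $aDf(x)$ does not depend on $a$. If $L$ bounds $\partial_C\phi$ on $f(X)$, we obtain $\operatorname{diam}\partial_C(\phi\circ f)\le2L\operatorname{diam}\partial_Cf$ a.e. Proposition 2.2 i) concludes the proof. $\square$

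So $\Delta_m$ is a ring and a lattice. The product formula holds outside $S(f)\cup S(g)$, hence in $C_{cm}$. The formula for the minimum holds outside the boundary of the open set $\{f>g\}$, and that boundary is nowhere dense.

iii) The set $\Delta_{cm}$ is stable under scalar multiplication. If b) holds and $V\subset\Delta_{cm}$ is a subspace, then $V+\mathbb Rf\subset\Delta_{cm}$, which gives d). By Zorn's lemma each $g\in\Delta_{cm}$ lies in a maximal subspace, so d) implies b). Clearly b) implies c).

It remains to deduce a) from c). Assume c) and put $F=\partial_Cf$. Taking $g=0$ gives $F\in C_{cm}$.

**STATEMENT 4.3.** *Let $|\xi|=1$, let $U\subset X$ be open, and let $g:U\to\mathbb R^m$ be locally Lipschitz. If $\langle\xi,Dg\rangle\le F_\xi^+$ a.e. in $U$, then $\langle\xi,Dg\rangle\le\langle\xi,Df\rangle$ a.e. in $U$.*

*Proof.* Fix balls $B\Subset B'\Subset U$. After multiplying $g$ by a cutoff equal to 1 on $B'$, we may assume that $g\in W$ and that the hypothesis holds on $B'$. Choose a bounded continuous $\beta\ge0$ on $X$, vanishing on $B$, with $\langle\xi,Dg\rangle\le F_\xi^++\beta$ a.e. in $X$.

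For $\varepsilon>0$ the set $K=\Sigma_{\varepsilon,\xi}(F)$ is closed, nowhere dense and contained in $S(f)$. Near each point outside $K$, some constant lies strictly between $F_\xi^+$ and $F_\xi^-+\varepsilon$. A partition of unity gives a continuous $c_0$ on $X\setminus K$ with
$$F_\xi^+<c_0<F_\xi^-+\varepsilon .$$
By (M), $c_0^*\ge F_\xi^+$ on all of $X$. So Theorem 3.1 ii) applies with $c=c_0+\beta$. It gives $\tilde g\in\Delta_{cm}$ with $S(\tilde g)\subset S(f)$, $|\tilde g-g|\le\varepsilon$ and
$$\langle\xi,D(\tilde g-f)\rangle\le2\varepsilon\quad\text{a.e. in }B\setminus K .$$
Condition c), applied to $-\tilde g$, shows that $\tilde g-f\in\Delta_{cm}$. Since $B\setminus K$ is open and dense in $B$, (1.1) and (M) extend the last inequality to almost all of $B$. Let $\varepsilon\to0$. $\square$

**STATEMENT 4.4.** *For $|\xi|=1$ and $\delta>0$, the set $\Sigma_{\delta,\xi}(F)$ is $\xi$-removable.*

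*Proof.* Let $\langle\xi,Du\rangle\le0$ a.e. in $U\setminus\Sigma_{\delta,\xi}(F)$. After localizing and scaling, we may assume $|Du|\le\delta$. Then
$$\langle\xi,Du\rangle\le F_\xi^+-F_\xi^-\quad\text{a.e. in }U .$$
For a rational ball $V\subset U$ let $b=\inf_VF_\xi^-$. Statement 4.3 applies on $V$ to $u(x)+b\,\xi x$, and gives $\langle\xi,D(f-u)\rangle\ge b$ a.e. in $V$. Since $F^-_\xi$ is lower semicontinuous, $\langle\xi,D(f-u)\rangle\ge F_\xi^-$ a.e. in $U$.

This says that $\langle-\xi,D(f-u)\rangle\le F^+_{-\xi}$ a.e. A second application of Statement 4.3, now with $-\xi$, gives $\langle-\xi,D(f-u)\rangle\le\langle-\xi,Df\rangle$. That is, $\langle\xi,Du\rangle\le0$ a.e. in $U$. $\square$

Proposition 2.2 iii) now gives a).

iv) Let $F\in\mathcal E$ and $K=\Sigma_\delta(F)$. Theorem 3.1 ii), with $g=0$ and $c=0$, gives $f\in\Delta_{cm}$ with $S(f)=\Sigma_1(\partial_Cf)=K$. By solidity, $\Delta_{\mathcal E}$ contains $f$ and every $g\in\Delta_{cm}$ with $S(g)\subset K$. So $f$ satisfies c), and $K$ is $m$-removable by iii). The theorem is proved. $\square$

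We finish by comparing these domains with one another and with the known classes. Let $\mathcal Z$ be the set of $f\in W(X,\mathbb R)$ satisfying Zajíček's condition [13]: for every unit vector $v$ and a generic $y\in v^\perp$, the function $t\mapsto f(y+tv)$ is strictly differentiable at almost every point of its domain.

**THEOREM 4.2.**

i) *For $m\ge n$, $\Delta_m$ is Samborski's domain $\Delta$, and $\Delta=\{f\in W(X,\mathbb R):|S(f)|=0\}$.*

ii) *For $1\le m<n$ there is $f\in\Delta_m\setminus\Delta_{m+1}$ such that $S(f)$ has full measure in $X$.*

iii) *A function $f\in W(X,\mathbb R)$ belongs to $\Delta_1$ if and only if $|\gamma^{-1}(S(f))|=0$ for a generic $\gamma\in\Gamma$. Moreover $\mathcal Z\subset\Delta_1$, and the inclusion is strict when $n\ge2$.*

*Proof.* i) Combine Theorems 2.1 iii) and 3.1 i), noting that $\Delta_m\subset\Delta_1\subset\Delta_{cm}$ for real functions.

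ii) Let $\pi:\mathbb R^n\to\mathbb R^{m+1}$ be the projection on the first coordinates. Let $Z\subset\mathbb R^{m+1}$ be the union of all hyperplanes with rational equations. We claim that every closed $K\subset X\setminus\pi^{-1}(Z)$ is $m$-removable.

By Proposition 2.2 ii) it suffices to treat rational $\xi$. The first $m+1$ columns of $\xi$ are dependent, so $\xi\nu=0$ for some rational $\nu\ne0$ supported in the first $m+1$ coordinates. The rows of $\xi$ are tangent to the hyperplanes $H_t=\{x:\langle\nu,x\rangle=t\}$.

Let $\langle\xi,Du\rangle\le0$ a.e. in $U\setminus K$, and let $0\le\psi\in C_c^\infty(U)$. The function
$$J(t)=-\int_{H_t}\langle u,\xi\nabla\psi\rangle$$
is continuous, and equals $\int_{H_t}\psi\,\langle\xi,Du\rangle$ for a.e. $t$. The set of $t$ for which $H_t$ misses $K\cap\operatorname{supp}\psi$ is open and contains the rationals. On this set $J\le0$, so $J\le0$ everywhere. Integration in $t$ proves the claim.

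Choose disjoint compact sets $A_j\subset\pi(X)\setminus Z$ of positive measure that cover almost all of $\pi(X)$. Put $K_j=X\cap\pi^{-1}(A_j)$. Let $f_j$ be a real function given by Theorem 3.1 ii) for $K_j$, with $g=0$ and $c=0$. Let $f=\sum\lambda_jf_j$, where $\lambda_j>0$ and $\sum\lambda_j(\|f_j\|_\infty+\|Df_j\|_\infty)<\infty$.

Any subseries is strictly differentiable outside the union of its sets $K_j$, because its tails have uniformly small derivatives. Hence $\partial_Cf$ is a translate of $\lambda_j\partial_Cf_j$ at each point of $K_j$, and $S(f)=\bigcup K_j$. This set has full measure, and $f\in\Delta_m$ by the claim.

On the other hand $K_1\subset\Sigma_{\lambda_1}(\partial_Cf)$. Apply Statement 2.1 to $A_1\subset\mathbb R^{m+1}$. The map $u\circ\pi$ shows that $K_1$ is not $(m+1)$-removable. So $f\notin\Delta_{m+1}$.

iii) The first assertion is the criterion for closed sets established in the proof of Theorem 2.1 ii).

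Let $F=\partial_Cf$ and fix a unit vector $v$. Take an interval $I$ and a ball $V\subset v^\perp$ from countable bases, with $V+Iv\subset X$. The function
$$y\mapsto\sup_{t<t'\text{ in }I}\frac{f(y+t'v)-f(y+tv)}{t'-t}$$
is lower semicontinuous on $V$, hence generically continuous. The same holds with $-v$ in place of $v$. Shrinking $V$ and then $I$ in (1.1), we find that for generic $y$ the Clarke gradient of $t\mapsto f(y+tv)$ equals $F_v(y+tv)$ for every $t$.

So Zajíček's condition in the direction $v$ says that each $\Sigma_{\delta,v}(F)$ is null on a generic line parallel to $v$. The first half of the proof of Theorem 2.1 ii), with parallel segments as curves, then shows that $\Sigma_{\delta,v}(F)$ is $v$-removable. Proposition 2.2 iii) gives $\mathcal Z\subset\Delta_1$. A dense set of directions would suffice.

Now let $n\ge2$ and $B(x_0,2\eta)\subset X$. Take a dense sequence $(\gamma_j)_{j\ge1}$ in $\Gamma$ of polynomial curves, none contained in a line. Each meets every line in a finite set. So the image of $\gamma_j$ has an open neighbourhood $O_j$ meeting every line in length less than $2^{-j}\eta$. Otherwise a convergent sequence of lines and Fatou's lemma would produce a line meeting the curve in positive length.

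The closed set $K=X\setminus\bigcup O_j$ is avoided by a dense set of curves, so it is 1-removable. It meets every line through $B(x_0,\eta)$ in positive length. The function given by Theorem 3.1 ii) for $K$, with $g=0$ and $c=0$, therefore belongs to $\Delta_1$ and violates Zajíček's condition in every direction. $\square$

## Appendix. The metrics $s$ and $r$.

Completeness and density are stated in [9, §2]. We include proofs, together with the approximation result used above. No regularity of $\partial X$ is assumed.

**THEOREM A.1.**

i) *The space $(C_{cm}(X,E),s)$ is complete.*

ii) *For $F\in C_{cm}(X,E)$ and $\varepsilon>0$ there is a gauge $\rho$ on $X$ such that $s(F,G)\le\varepsilon$ for every continuous $G\prec_\rho F$. In particular, bounded continuous maps are dense.*

iii) *On $C_{ae}$ the metrics $s$ and $r$ have the same convergent sequences.*

*Proof.* i) Let $(u_j)$ be a Cauchy sequence in $C_{cm}(X,\mathbb R)$. By (2.1) it is bounded by some $M$, and $(u_j)^\pm_k\to p_k^\pm$ uniformly on $\operatorname{cl}X$. Moreover $h((u_j)_k^\pm,p_k^\pm)\le\delta_j$ for all $k$, where $\delta_j\to0$. Put $p^+=\inf_kp_k^+$ and $p^-=\sup_kp_k^-$, so that $p^-\le p^+$. We claim that for $x\in\operatorname{cl}X$
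$$p^-\le c\ \text{ on }X\cap B(x,2t)\quad\Longrightarrow\quad p^+(x)\le c.\tag{A.1}$$
Indeed, if $\delta_j<t$, then $(u_j)_k^-\le c+\delta_j$ on $X\cap B(x,t)$ for every $k$. By (M), $u_j^+\le c+\delta_j$ there. So $(u_j)_k^+(x)\le c+\delta_j$ for $k>2M/t$, and (A.1) follows on letting $j\to\infty$.

By (A.1) and its symmetric version, the cusco $u=[p^-,p^+]$ satisfies (M) on $X$. Also by (A.1), $p^+\le u_k^+$ on $\operatorname{cl}X$. Given $\varepsilon>0$, compactness yields $l$ with $p_l^+\le u_k^++\varepsilon$. For large $j$ we then have $u_j^+\le u_k^++2\varepsilon$, and hence $(u_j)_k^+\le u_k^++2\varepsilon$. So $p_k^+\le u_k^+$. The reverse inequality holds because $p_k^+$ is a $k$-Lipschitz majorant of $u$. Likewise $p_k^-=u_k^-$, and so $s(u_j,u)\le\delta_j$.

For a Cauchy sequence $(F_j)$ with values in $E$, the projections $(F_j)_\xi$ converge to limits $u_\xi$, uniformly in unit $\xi$. Let $F$ have coordinates $u_{e_i}$ in an orthonormal basis. For each $\xi$, (2.2) shows that $u_\xi=F_\xi$ on a comeager set, hence in $C_{cm}$. Thus $F_j\to F$.

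ii) By taking a finite net in the unit sphere, we reduce to a real-valued $F=u$. Let $M=\sup|u|+1$ and $\varepsilon\le1$. It suffices to obtain the bound $4\varepsilon$.

For each gauge $\sigma$ there is a gauge $\sigma'\le\sigma$ with the following property. For every $x$, with $t=\sigma'(x)$, there are balls $B(x^\pm,t)\subset B(x,\sigma(x))$ such that
$$u^-\ge\sup_{B(x,t)}u^+-\varepsilon\ \text{ on }B(x^+,t),\qquad u^+\le\inf_{B(x,t)}u^-+\varepsilon\ \text{ on }B(x^-,t).\tag{A.2}$$
To see this, fix $x_0$ and let $V=B(x_0,\sigma(x_0)/4)$. By (M) and semicontinuity, $V$ contains a ball on which $u^->\sup_Vu^+-\varepsilon$, and a ball on which $u^+<\inf_Vu^-+\varepsilon$. So all sufficiently small $t$ are admissible, uniformly for $x$ near $x_0$.

Take a gauge $\sigma_0\le\varepsilon$ and put $\sigma_1=\sigma_0'$, $\sigma_2=\varepsilon\sigma_1/(10M)$, $\sigma_3=\sigma_2'$. Write $d=\operatorname{dist}(\cdot,\partial X)$. Choose a gauge $\rho$ such that
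$$\rho(y)\le\sigma_3(x)/2\quad\text{whenever }|y-x|\le d(x)/2 .$$
This is possible because such $x$ lie in the compact set $\{d\ge2d(y)/3\}\subset X$.

Let $v\prec_\rho u$ be continuous. Fix $k$ and $x\in X$, and put $p=u_k^+$, $q=v_k^+$. In the suprema defining $p$ and $q$, only points within distance $2M/k$ matter.

*Case $k\sigma_1(x)\le8M$.* If $k|x-y|\le2M$, then $k\sigma_2(y)\le\varepsilon$. Hence $v(y)\le p(y)+2\varepsilon$. Applying (A.2) to $\sigma_2$ at $y$ gives $u^+(y)\le v(y^+)+2\varepsilon\le q(y)+3\varepsilon$. Subtracting $k|x-y|$ and taking suprema, we get $|p(x)-q(x)|\le3\varepsilon$.

*Case $k\sigma_1(x)>8M$.* Apply (A.2) to $\sigma_0$ at $x$, with $t=\sigma_1(x)$. We have $2M/k<t/4$, and $\rho\le t/2$ on $B(x,\sigma_0(x))$. So for $z\in\{x,x^+,x^-\}$, both $p(z)$ and $q(z)$ lie between $\inf_{B(z,t)}u^--\varepsilon$ and $\sup_{B(z,t)}u^++\varepsilon$. Therefore
$$q(x^-)-3\varepsilon\le p(x)\le q(x^+)+3\varepsilon .$$
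By the intermediate value theorem, $q$ takes a value within $3\varepsilon$ of $p(x)$ on $B(x,\sigma_0(x))$. The same holds with $p$ and $q$ exchanged.

Thus $h(u_k^+,v_k^+)\le4\varepsilon$ for every $k$, and symmetrically for the minorants.

For density, cover $X$ by the open sets $\{x:|x-y|<\rho(x)\}$, $y\in X$. Gluing constants chosen in $F(y)$ by a partition of unity gives a continuous $G\prec_\rho F$.

iii) Clearly $s\le r$. For all $k$ and $l$,
$$|u_k^\pm-v_k^\pm|\le u_l^+-u_l^-+(1+l)\,s(u,v).$$
For $k\le l$ this follows from (2.1). For $k>l$ use also $u_l^-\le u_k^\pm\le u_l^+$ and the same inequalities for $v$. Hence
$$r(F,G)\le\big(1+(1+l)|X|\big)\,s(F,G)+\sup_{|\xi|=1}\int_X\big((F_\xi)^+_l-(F_\xi)^-_l\big).$$
For $F\in C_{ae}$ the integrals are continuous in $\xi$ and decrease to zero as $l\to\infty$. By Dini's theorem they do so uniformly. $\square$
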